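# Systems of quasivariational inclusions with nonacyclic solution sets: an exact hierarchy in the number of unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract** The existence theorems of Sach and Tuan for vector quasivariational inclusions assume that certain sets are acyclic. We ask when a nonacyclic shape can be allowed instead. Say that a compact set is of type $M$ if it is contractible or homotopy equivalent to a given compact polyhedron $M$. Consider systems $x_i\in\Phi_i(x_1,\dots,x_n)$, $i=1,\dots,n$, on convex subsets of locally convex Hausdorff spaces, where the $\Phi_i$ are compact upper semicontinuous maps with values of type $M$. For every $n\ge1$ we construct a nonacyclic $M$ for which all such systems with $n$ unknowns are solvable, while some system with $n+1$ unknowns is not. The counterexample is a smooth game on cubes. A polyhedron works for all $n$ only if it is acyclic.

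**Keywords** Quasivariational inclusion problem · Set-valued map · Acyclicity · Fixed point · Nash equilibrium · Nilpotence

## 1 Introduction

Many equilibrium problems are solved by freezing the unknowns, solving a partial problem for each of them, and looking for a point that reproduces itself. This leads to the following problem.

Problem $(P^n)$: Find $x=(x_1,\dots,x_n)\in K:=K_1\times\dots\times K_n$ such that
$$x_i\in\Phi_i(x),\qquad i=1,\dots,n.$$

Here each $K_i$ is a nonempty convex subset of a locally convex Hausdorff space, and each $\Phi_i:K\to2^{K_i}$ is a compact upper semicontinuous map with nonempty compact values. Four instances concern us.

(i) Problem $(P^1)$ is the fixed point problem. It is solvable when the values are acyclic, by the theorem of Eilenberg and Montgomery [7] as extended by Park [17].

(ii) Sach and Tuan [19, Theorem 3.1] solve their quasivariational inclusion problem $(P_\alpha)$ through an instance of $(P^2)$. One map is a given map $B$, and the other is the solution map of a parametric problem.

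(iii) Their result on symmetric vector quasi-equilibria [19, Corollary 3.5] is an instance of $(P^3)$.

(iv) The equilibria of an $n$-person game solve an instance of $(P^n)$, as in Debreu's theorem [5].

Under acyclicity the number $n$ is irrelevant. Products of acyclic compact sets are acyclic, so $(P^n)$ reduces to $(P^1)$, and this is how (ii) and (iii) are treated in [19].

Several fixed point theorems allow nonacyclic values. Bourgin [2] and Connelly [4] restrict the set of points where acyclicity fails, and Connelly shows that his dimension bounds are optimal. O'Neill [16] and Cauty [3] treat continuous maps whose values have one or $q$ acyclic components. See also the discussion of spherical maps in [20]. We ask a different question. We keep mere upper semicontinuity, place no restriction on the exceptional set, and prescribe only the shape of the exceptional values.

Let $M$ be a nonempty compact polyhedron. A nonempty compact set is *of type $M$* if it is contractible or homotopy equivalent to $M$. Put
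$$\nu(M)=\sup\{n:\ \text{every Problem }(P^n)\text{ with values of type }M\text{ has a solution}\},$$
with $\sup\emptyset=0$. Since dummy unknowns can be added, solvability holds for every $n\le\nu(M)$.

Our main result, Theorem 3.1, shows that **every positive integer is a value of $\nu$**. Corollary 3.1 adds that $\nu(M)=\infty$ exactly when $M$ is acyclic. Thus for any fixed number of unknowns some nonacyclic polyhedron can be admitted, but no single one can be admitted for all numbers of unknowns. In particular, (i), (ii) and (iii) tolerate different classes of polyhedra (Sect. 4). We know of no earlier example of this dependence on the number of unknowns.

We bound $\nu(M)$ from above in terms of a stable homotopy invariant of $M$, the exponent of nilpotence studied in [14]. We then prove that the bound is attained if $M$ has sufficiently few self-maps. Such polyhedra are built from Leary's form [11] of the Kan–Thurston theorem [10] and Martin's rigidity theorem [13] for Higman's group.

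Sets of type $M$ include all nonempty compact convex sets, but not all acyclic ones. So our positive results do not contain those of [19]. Remark 3.1 shows that this is unavoidable.

## 2 Preliminaries

As in [19], a set-valued map is *compact* if its image lies in a compact subset of its target, and *acyclic* refers to reduced Čech homology over $\mathbb Q$. We write usc for upper semicontinuous. Cofibres, fibres and pushouts of spaces and spectra are taken in the homotopy sense.

Let $\mathbb S$ be the sphere spectrum, $DX$ the dual of a finite spectrum $X$, and $C\delta$ the cofibre of a map $\delta$. A polyhedron is regarded as a spectrum by choosing a base point. We say that a spectrum $Z$ *has layers* $Z_1,\dots,Z_n$ if there are maps $0=Z^0\to Z^1\to\dots\to Z^n=Z$ with these cofibres.

For a finite spectrum $X$, let $e(X)$ be the least $n$ such that $\mathbb S$ is a retract of a spectrum with $n$ layers of the form $X\wedge W$. For a map $\delta:I\to\mathbb S$, let $\delta^n$ be its $n$th smash power, and let $o(\delta)$ be the least $n$ with $\delta^n=0$. Both numbers may be infinite. Finally, let $\varepsilon_X:I_X\to\mathbb S$ be the fibre of the coevaluation $\mathbb S\to X\wedge DX$.

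We quote two results of stable homotopy theory.

**Theorem 2.1**

1. (Toda, see [18, Sect. 4.4]; Nishida [15]) *For each odd prime $p$, the element $\beta_1\in\pi_{2p^2-2p-2}(\mathbb S)$ is nilpotent and $\beta_1^{p-1}\ne0$.*
2. (Hopkins and Smith [9]; see [1, Sect. 9] for the integral form) *A thick subcategory of finite spectra that contains an object with nonzero rational homology contains $\mathbb S$.*

The next proposition is standard (compare [14]).

**Proposition 2.1** *Let $X$ be a finite spectrum and $\delta:I\to\mathbb S$ a map of finite spectra.*

1. *$C(\delta^n)$ has the $n$ layers $I^{\wedge j}\wedge C\delta$, $j=n-1,\dots,0$, and $e(C\delta)\le o(\delta)$.*
2. *If $Z$ is a retract of a spectrum with $n$ layers $Z_j$ satisfying $\delta\wedge Z_j=0$, then $\delta^n\wedge Z=0$. In particular, $\delta\wedge X=0$ implies $o(\delta)\le e(X)$.*
3. *We have $\varepsilon_X\wedge X=0$, $\varepsilon_X\wedge DX=0$ and $e(X)=o(\varepsilon_X)$. If $e(X)\le n$, then $\mathbb S$ is a retract of a spectrum with $n$ layers $X\wedge W_j$ in which every $W_j$ is finite.*
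4. *If $H_*(X;\mathbb Q)\ne0$, then $e(X)<\infty$.*

*Proof* Claim 1 follows from the octahedral axiom, since $\mathbb S$ is a retract of $C(\delta^n)$ when $\delta^n=0$.

Let $Z'\to Z\to Z''$ be a cofibre sequence with $\delta^i\wedge Z'=0$ and $\delta^j\wedge Z''=0$. Then $\delta^j\wedge Z$ factors through $Z'$, so $\delta^{i+j}\wedge Z$ factors through $\delta^i\wedge Z'$ and vanishes. Induction gives claim 2.

By duality, $X\to X\wedge DX\wedge X$ is split injective and $DX$ is a retract of $DX\wedge X\wedge DX$. This gives the two vanishing statements in claim 3. The rest of that claim follows from claims 1 and 2, because $C\varepsilon_X=X\wedge DX$.

The finite spectra $Z$ with $\varepsilon_X^n\wedge Z=0$ for some $n$ form a thick subcategory containing $X$. So claim 4 follows from Theorem 2.1. □

**Proposition 2.2** *For each integer $l\ge2$ there is a finite spectrum $X$ with $e(X)=l$.*

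*Proof* Choose a prime $p\ge2l(l-1)$ and put $\theta=\beta_1$. The map $\theta\wedge C\theta$ vanishes on the bottom cell, so it factors through the projection onto the top cell. That projection is annihilated by $\theta$. Hence $\theta^2\wedge C\theta=0$, and
$$p/2\le o(\theta^2)\le e(C\theta)\le o(\theta)<\infty .$$

Write $s=e(C\theta)$ and $\varepsilon=\varepsilon_{C\theta}$. Since $s\ge l(l-1)$, there is an integer $k$ with $s/l\le k<s/(l-1)$. Let $X=C(\varepsilon^k)$. Proposition 2.1 gives first $\varepsilon^k\wedge X=0$ and then $e(X)=o(\varepsilon^k)=\lceil s/k\rceil=l$. □

We also use sheaves of spaces and of spectra in the sense of [12]. For a topological space $Y$ and a homotopy type or spectrum $T$, let $\Gamma(Y,T)$ denote the global sections of the constant sheaf with value $T$. We need the following facts, which for spectra are read levelwise.

(S1) On compact Hausdorff spaces, $\Gamma(\cdot,T)$ is homotopy invariant. On compact polyhedra it is the space, or spectrum, of maps into $T$ [12, Sect. 7.1].

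(S2) For a continuous map $\pi:Y'\to Y$ of compact Hausdorff spaces, $U\mapsto\Gamma(\pi^{-1}U,T)$ is a sheaf on $Y$ with stalks $\Gamma(\pi^{-1}(y),T)$ [12, Sect. 7.3.1].

(S3) Hypersheafification $L$ is an exact functor on presheaves of spectra, and it inverts stalkwise equivalences. It does not change a sheaf whose sections have no homotopy above a fixed degree. If $T$ has no homotopy above degree $t$, neither has $\Gamma(Y,T)$ [12, Sects. 5.5.6 and 6.5].

Our last tools are group-theoretic. Higman's group [8] is
$$H=\langle a,b,c,d\mid aba^{-1}=b^2,\ bcb^{-1}=c^2,\ cdc^{-1}=d^2,\ dad^{-1}=a^2\rangle .$$
Let $\sigma$ be its automorphism $a\mapsto b\mapsto c\mapsto d\mapsto a$.

**Theorem 2.2**

1. (Dyer and Vasquez [6]) *$H$ is the fundamental group of a finite aspherical complex with zero reduced integral homology.*
2. (Martin [13]) *Every nontrivial endomorphism of $H$ is an automorphism, and is a power of $\sigma$ followed by an inner automorphism.*
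3. (Leary [11]) *Every finite connected simplicial complex receives an integral homology equivalence from a finite connected locally CAT(0) cubical complex.*

We use Bass–Serre theory [21] freely. Recall from [8] that $F=\langle a,c\rangle$ is free of rank two and that
$$H=H_1*_FH_2,\qquad H_1=\langle a,b\rangle*_{\langle b\rangle}\langle b,c\rangle,\qquad H_2=\sigma^2(H_1).\tag{2.1}$$
Here $\langle a,b\rangle$ and $\langle b,c\rangle$ are each defined by their one displayed relation. There is a retraction $\rho:H_1\to\langle a,b\rangle$ with $\rho(c)=1$, and $\rho(F)=\langle a\rangle$.

**Proposition 2.3** *Let $k\ge2$. The elements $u_i=a^ic^{2i}$, $1\le i\le k$, freely generate a subgroup $J$ of $H$ with the following properties.*

*(i) No element of $J$ is conjugate in $H$ to one of $a,b,c,d$.*

*(ii) If $h\in H$, $0\le j\le3$ and $h\sigma^j(u_k)h^{-1}\in J$, then $j=0$ and $h\in J$.*

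*Proof* Join the vertices $i-1$ and $i$, for $1\le i\le k$, by an $a$-edge from $i-1$ to $i$ and by a path of two $c$-edges from $i$ to $i-1$. This graph is folded, and the $u_i$ form a basis of its fundamental group at $0$. It is therefore the core graph of $J\subset F$ [22].

No nonzero power of $a$ or $c$ labels a closed path in it. So for $1\ne u\in J$, the cyclic reduction of $u$ involves both letters. Nonzero powers of $b$ lie in $H_1\setminus F$, as $\rho$ shows, and those of $d$ lie in $H_2\setminus F$. Hence $\sigma^{\pm1}(u)$ is hyperbolic on the tree of the first splitting in (2.1). The generators $a,b,c,d$ and the elements of $F$ are elliptic there. This proves (i) and excludes odd $j$ in (ii).

Let $w\in F$ have positive exponent sums in both $a$ and $c$. We claim that
$$h\in H,\quad hwh^{-1}\in F\quad\Longrightarrow\quad h\in F.\tag{2.2}$$

Suppose first that $h\in H_1$. The element $w$ is hyperbolic on the tree of the second splitting in (2.1). The $F$-translates of the base edge form an $F$-invariant subtree, which contains the axes of $w$ and $hwh^{-1}$. Since $h$ maps the first axis to the second, $h=v'b^iv$ with $v,v'\in F$ and $i\in\mathbb Z$. Apply $\rho$ to the element $b^ivwv^{-1}b^{-i}$ of $F$. If $s>0$ is the exponent sum of $a$ in $w$, we get $b^{i(1-2^s)}a^s\in\langle a\rangle$. Thus $i=0$ and $h\in F$.

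The case $h\in H_2$ is symmetric. So, in the tree of $H$, the element $w$ fixes the base edge and no adjacent edge. Its fixed set is connected, and (2.2) follows.

For even $j$ in (ii) we now have $h\in F$. The exponent sums of an element of $J$ are proportional to $(1,2)$, which excludes $j=2$. If $j=0$, the cyclically reduced word $a^kc^{2k}$ labels a closed path at the coset $Jh$, and such a path lies in the core graph. In that graph $a^k$ can be read only from the vertex $0$. Hence $h\in J$. □

## 3 Main result

The proof uses three lemmas. The first one constructs unsolvable systems.

**Lemma 3.1** *Let $M$ be a nonempty compact polyhedron with $e(M)\le n$. Then some Problem $(P^n)$ has no solution, although the $K_i$ are finite-dimensional cubes and every value of every $\Phi_i$ is a point or is homeomorphic to $M$. Moreover, $\Phi_i(x)$ depends only on $x_{i-1}$, with indices taken modulo $n$.*

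*Proof* An *$M$-map* is a usc map $G$ between Euclidean spaces with bounded image whose values are points or are homeomorphic to $M$. A *step* over a compact metric space $Y$ is a projection
$$\{(y,v):y\in Y,\ v\in G(h(y))\}\to Y,$$
where $G$ is an $M$-map and $h$ is continuous. A *$j$-tower* is a composite of $j$ steps. By Tietze's theorem, a tower over a closed subset of $Y$ is the restriction of a tower over $Y$.

Say that a compact absolute neighbourhood retract (ANR) $T$ has property $(E_j)$ if the following holds. For every compact metric $Y$, closed $A\subset Y$ and continuous $f:A\to T$, there is a $j$-tower $\pi:Y'\to Y$ such that $f\pi:\pi^{-1}(A)\to T$ extends continuously over $Y'$. A point has $(E_0)$. By Borsuk's homotopy extension theorem, $(E_j)$ passes from $T$ to any compact ANR that is a homotopy retract of $T$.

*Step 1: the join $T=M*W$ has $(E_1)$ for every nonempty compact polyhedron $W$.* Collapsing $M$ gives a map $\lambda$ of $T$ onto the cone over $W$. Its point inverses are points or copies of $M$. Embed $T$ in a Euclidean space, and choose a closed neighbourhood $U$ with a retraction $r:U\to T$. The cone is an absolute retract, so $\lambda r$ extends to a map $\mu$ from the whole space into the cone. Put
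$$G(x)=\begin{cases}\{r(x)\},&x\in\operatorname{int}U,\\ \lambda^{-1}(\mu(x)),&x\notin\operatorname{int}U.\end{cases}$$
This map has closed graph and values in $T$, so it is an $M$-map. Also $G(x)=\{x\}$ on $T$. Given $f$, take for $h$ an extension of $f$ with values in the ambient space. Then $(y,v)\mapsto v$ extends $f\pi$.

*Step 2: if a compact polyhedron $T$ has $(E_1)$ and $T'$ has $(E_{j-1})$, then the mapping cone of any map $T\to T'$ has $(E_j)$.* Choose a continuous function $t$ on the mapping cone such that $\{t\le0\}$ is the mapping cylinder, $\{t=0\}=T$, and $\{t\ge0\}$ is the cone over $T$. Given $f$, extend $tf$ over $Y$. Let $Y_-,Y_0,Y_+$ be the sets where the extension is nonpositive, zero and nonnegative.

One step extends $f$ over $Y_0$ with values in $T$. The mapping cylinder is homotopy equivalent to $T'$, so $j-1$ further steps extend the resulting map over the preimage of $Y_-$, with values in the cylinder. Each time, we prolong the tower to the whole space. Finally, the map extends over the preimage of $Y_+$ because the cone is an absolute retract.

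*Step 3: some sphere has $(E_n)$.* Use claim 3 of Proposition 2.1, the Freudenthal theorem and the equivalence $M*W\simeq\Sigma(M\wedge W)$. After enough suspensions we obtain compact polyhedra $W_j$ and finite complexes $T_0,\dots,T_n$ as follows: $T_0$ is a point, $T_j$ is the mapping cone of a map $M*W_j\to T_{j-1}$, and a sphere $S^m$ is a homotopy retract of $T_n$. Steps 1 and 2 show that $S^m$ has $(E_n)$.

*Step 4: the system.* Apply $(E_n)$ to $K_0=[-1,1]^{m+1}$ and the identity of $\partial K_0$. We get a tower $Y_n\to\dots\to Y_1\to K_0$, defined by maps $G_i,h_i$, and a map $g:Y_n\to\partial K_0$ which equals the projection over $\partial K_0$.

Let $K_i$ be the product of $K_{i-1}$ and a cube containing the image of $G_i$. Then $Y_i\subset K_i$, and $K_i$ is a cube after rescaling coordinates. Extend $h_i$ over $K_{i-1}$, and extend $g$ to a map $K_n\to K_0$. Define
$$x_0=-g(x_n),\qquad \Phi_i(x)=\{x_{i-1}\}\times G_i(h_i(x_{i-1})),\quad i=1,\dots,n.$$
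At a solution, $x_n$ would be a point of $Y_n$ lying over $x_0$. Then $x_0=-g(x_n)\in\partial K_0$, so $g(x_n)=x_0$. This gives $x_0=-x_0$, which is impossible on $\partial K_0$. □

Call a compact polyhedron $M$ *rigid* if it has a nonempty subpolyhedron $N$ with zero reduced integral homology such that the natural map
$$\{\mathrm{id}\}\ \sqcup\ \bigl(M\cup_N\operatorname{Map}(M,N)\bigr)\longrightarrow\operatorname{Map}(M,M)\tag{3.1}$$
is a weak homotopy equivalence. In the pushout, the points of $M$ and $N$ stand for constant maps. Informally, the only self-maps of $M$ are the identity, the constants and the maps into $N$.

**Lemma 3.2** *Let $M$ be rigid, and let $\pi:Y'\to Y$ be a continuous map of compact Hausdorff spaces whose point inverses are all of type $M$. Let $R$ be a spectrum with no homotopy above some degree. Then the cofibre of $\Gamma(Y,R)\to\Gamma(Y',R)$ is equivalent to $DM\wedge W$ for some spectrum $W$.*

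*Proof* Let $V$ be the spectrum of pointed maps from $M/N$ to $R$. Since $N$ is stably contractible, $V\simeq DM\wedge R$. For a topological space $U$, let $\Lambda(U)$ be the pointed space
$$\Lambda(U)=\operatorname{cofib}\bigl(\Gamma(U,N)\to\Gamma(U,M)\bigr).$$
The map $\Lambda(U)\to\Gamma(U,M/N)$ and the evaluation $(M/N)\wedge V\to R$ give a map $\Lambda(U)\wedge V\to\Gamma(U,R)$, natural in $U$. Define presheaves on $Y$ by
$$\mathcal G(U)=\operatorname{cofib}\bigl(\Lambda(U)\to\Lambda(\pi^{-1}U)\bigr),\qquad
\mathcal F(U)=\operatorname{cofib}\bigl(\Gamma(U,R)\to\Gamma(\pi^{-1}U,R)\bigr).$$
Naturality yields a morphism
$$\mathcal G\wedge V\longrightarrow\mathcal F.\tag{3.2}$$

We claim that (3.2) is an equivalence on stalks. Stalks commute with cofibres and smash products, so (S1) and (S2) compute them. If $\pi^{-1}(y)$ is contractible, both stalks vanish.

Suppose that $\pi^{-1}(y)\simeq M$. By (3.1),
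$$\Lambda(M)\simeq(M/N)\vee S^0 .$$
The first summand is $\Lambda(\mathrm{point})$, and the second is given by the identity of $M$. Thus $\mathcal G_y\simeq S^0$, and the stalk of (3.2) is the composite
$$V\to\Gamma(M,R)\to\operatorname{cofib}\bigl(R\to\Gamma(M,R)\bigr).$$
Here $V$ is the fibre of the restriction $\Gamma(M,R)\to\Gamma(N,R)$, and $R\to\Gamma(N,R)$ is an equivalence. So the composite is an equivalence, as claimed.

Now $\mathcal F$ is a sheaf whose sections have no homotopy above a fixed degree. Exact functors commute with smashing by a finite spectrum. Therefore (S3) gives
$$\mathcal F(Y)\simeq L(\mathcal G\wedge DM\wedge R)(Y)\simeq DM\wedge L(\mathcal G\wedge R)(Y).\qquad\square$$

**Lemma 3.3** *For every nonzero finite spectrum $X$ there is a rigid, connected, aspherical compact polyhedron $M$ which is stably a nonempty finite wedge of shifts of $X$. In particular, $e(M)=e(X)$.*

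*Proof* *Step 1: construction.* Represent a shift of $X$ by a simply connected finite simplicial complex. Let $T$ be the cubical complex provided for it by Theorem 2.2, and put $Q=\pi_1(T\vee T)$. This finitely generated group has three properties.

(a) $Q$ is perfect, because $H_1(T;\mathbb Z)=0$.

(b) No nontrivial element of $Q$ is conjugate to its square. Indeed, $Q$ acts freely and cocompactly on a CAT(0) complex, so nontrivial elements have positive translation length.

(c) Every nontrivial normal subgroup of $Q$ has trivial centralizer. Indeed, $Q$ is a free product of two infinite groups. The centralizer is normal, and it is cyclic or conjugate into a free factor. Such a free product has no nontrivial normal subgroup of either kind.

Take $J\subset H$ from Proposition 2.3, with $k$ so large that there is a surjection $\psi:J\to Q$ with $\psi(u_k)=1$. Let $P=Q\rtimes J$, where
$$uqu^{-1}=\psi(u)q\psi(u)^{-1}\qquad(u\in J,\ q\in Q),\tag{3.3}$$
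and let
$$G=P*_JH .$$
The map $qu\mapsto(q\psi(u),u)$ identifies $P$ with $Q\times J$, and $J$ with the graph of $\psi$.

Let $\Theta$ be a wedge of $k$ circles, with $\pi_1\Theta=J$. Let $N$ be the complex for $H$ from Theorem 2.2. Define $M$ as the double mapping cylinder of maps
$$(T\vee T)\times\Theta\longleftarrow\Theta\longrightarrow N$$
realizing the two inclusions of $J$, the left one being a section of the projection onto $\Theta$. Up to homotopy, $(M,N)$ is a pair of compact polyhedra, and $M$ is aspherical with fundamental group $G$.

The space $M/N$ is the cofibre of that section. Stably, the cofibre of any section is the fibre of the projection. Hence $M$ is stably equivalent to $(T\vee T)\wedge\Theta_+$, which is a wedge of shifts of $X$.

*Step 2: endomorphisms of $G$.* Let $r:G\to H$ be the retraction that kills $Q$. We show that every endomorphism $\phi$ of $G$ is conjugate to the trivial one, to the identity, or to some $\sigma^jr$.

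Let $G$ act on its Bass–Serre tree, and let $v_P,v_H$ be the ends of the base edge. The images under $\phi$ of $a,b,c,d$ are conjugate to their own squares, so they are elliptic. We use the following observation and its cyclic variants:

(∗) If $\phi(b)$ fixes exactly one vertex, then $\phi(a)$ fixes that vertex.

This holds because $\phi(a)$ carries the fixed set of $\phi(b)$ onto that of $\phi(b)^2$, which contains it.

Suppose first that $r\phi$ is trivial on $H$. The group $\ker r$ has trivial edge stabilizers, and its vertex stabilizers are trivial or conjugate to $Q$. If $\phi(b)\ne1$, then (∗) puts $\phi(a)$ and $\phi(b)$ in one conjugate of $Q$, contrary to (b). The same applies to the other generators, so $\phi(H)=1$. By (3.3), $\phi(Q)$ is then abelian, and by (a) it is trivial. Thus $\phi$ is trivial.

Otherwise, Theorem 2.2 shows that $r\phi$ sends each of $a,b,c,d$ to a conjugate of one of them. The retraction $r$ maps the stabilizer of any edge, and of any translate of $v_P$, into a conjugate of $J$. By Proposition 2.3(i), each of $\phi(a),\dots,\phi(d)$ therefore fixes exactly one vertex, a translate of $v_H$. By (∗) these four vertices coincide. After conjugating $\phi$, we have $\phi|_H=\sigma^j$ with $0\le j\le3$.

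Since $u_k$ commutes with $Q$, the perfect group $\phi(Q)$ centralizes $\sigma^j(u_k)$.

If $j\ne0$, Proposition 2.3(ii) shows that $\sigma^j(u_k)$ fixes only $v_H$. Its centralizer thus lies in $H$. By Proposition 2.3(ii) again, the centralizer lies in the free group $\sigma^j(J)$. Hence $\phi(Q)=1$ and $\phi=\sigma^jr$.

Let $j=0$. By Proposition 2.3(ii), $u_k$ fixes exactly one edge at $v_H$. It commutes with $Q$, which is transitive on the edges at $v_P$. So its fixed set is the star of $v_P$, and its centralizer lies in $P$. As $P/Q$ is free, $\phi(Q)\subset Q$. Applying $\phi$ to (3.3) now gives
$$s\phi(q)s^{-1}=\phi(s)\phi(q)\phi(s)^{-1}\qquad(s,q\in Q).$$
Thus $\phi(Q)$ is normal in $Q$ and is centralized by every $s^{-1}\phi(s)$. By (c), either $\phi(Q)=1$ or $\phi|_Q=\mathrm{id}$. That is, $\phi=r$ or $\phi=\mathrm{id}$.

*Step 3: rigidity.* By Proposition 2.3(i), $H$ fixes only $v_H$, so its centralizer in $G$ lies in $H$. By Proposition 2.3(ii), this centralizer lies in $J$. It is central in $J$, hence trivial. In particular, $G$ and $H$ have trivial centres.

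The four maps $\sigma^jr$ are pairwise nonconjugate, as one sees by applying $r$ and Proposition 2.3(ii). Applying $r$ to the conclusion of Step 2 also shows that every nontrivial homomorphism $G\to H$ is conjugate in $H$ to one of them.

For connected aspherical complexes, the components of the mapping space correspond to conjugacy classes of homomorphisms. Each component is a classifying space for the centralizer of the image. Consequently
$$\operatorname{Map}(M,N)\simeq N\sqcup\{\sigma^jr\}_{j=0}^3,\qquad
\operatorname{Map}(M,M)\simeq M\sqcup\{\sigma^jr\}_{j=0}^3\sqcup\{\mathrm{id}\},$$
compatibly with the inclusion $N\subset M$. So (3.1) is a weak equivalence. □

We can now state the main result.

**Theorem 3.1**

1. *Every nonempty compact polyhedron $M$ satisfies $\nu(M)\le e(M)-1$, with equality if $M$ is rigid.*
2. *For every $n\ge1$ there is a connected, aspherical, nonacyclic compact polyhedron $M_n$ with $\nu(M_n)=n$.*

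*Proof* The inequality is Lemma 3.1. For the equality, let $M$ be rigid and suppose that a Problem $(P^n)$ with values of type $M$ has no solution. We must show that $e(M)\le n$.

The map $\Phi=\Phi_1\times\dots\times\Phi_n$ has closed graph, and its image lies in a compact set $K'\subset K$. There is a convex symmetric neighbourhood $U$ of the origin such that $x-y\notin U$ whenever $y\in\Phi(x)$, since otherwise a convergent subnet would give a solution.

Take a Schauder projection $s:K'\to\Delta$, where $\Delta\subset K$ is a polytope and $s(y)-y\in U$ for all $y$. Then $s(y)\ne x$ whenever $x\in\Delta$ and $y\in\Phi(x)$. In particular $m=\dim\Delta\ge1$. Identify $\Delta$ with a Euclidean ball by a homeomorphism, and put
$$Z_j=\{(x,y_1,\dots,y_j):x\in\Delta,\ y_i\in\Phi_i(x)\text{ for }i\le j\},\qquad 0\le j\le n .$$
Let $Y_j$ be obtained from $Z_j$ by collapsing the part over $\partial\Delta$ to a point. These spaces are compact Hausdorff, $Y_0=S^m$, and the projections $Y_j\to Y_{j-1}$ have point inverses of type $M$.

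For $(x,y)\in Z_n$, push $x$ along the ray from $s(y)$ through $x$ until it reaches $\partial\Delta$. Points of $\partial\Delta$ do not move. This shows that $Y_n\to S^m$ is null-homotopic.

Let $R$ be the Postnikov truncation of $\mathbb S$ at a degree $t\ge\dim I_M^{\wedge n}$. Let $Z$ be the fibre of $\Gamma(S^m,R)\to\Gamma(Y_n,R)$. By Lemma 3.2, $Z$ has $n$ layers of the form $DM\wedge W$. The summand $\Sigma^{-m}R$ of $\Gamma(S^m,R)$ maps to zero in $\Gamma(Y_n,R)$, so it is a retract of $Z$. Proposition 2.1 now gives $\varepsilon_M^n\wedge R=0$.

It follows that the composite $I_M^{\wedge n}\to\mathbb S\to R$ is null. So $\varepsilon_M^n$ factors through a $t$-connected spectrum, and it vanishes by the choice of $t$. Hence $e(M)=o(\varepsilon_M)\le n$, which proves claim 1.

For claim 2, take $X$ with $e(X)=n+1$ from Proposition 2.2, and let $M_n$ be given by Lemma 3.3. Then $\nu(M_n)=n$. If $M_n$ were acyclic, the Künneth formula and Park's theorem [17] (quoted as [19, Theorem 2.1]) would give $\nu(M_n)=\infty$. □

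**Corollary 3.1** *A nonempty compact polyhedron $M$ satisfies $\nu(M)=\infty$ if and only if it is acyclic.*

*Proof* Sufficiency was just recalled. Necessity follows from Theorem 3.1 and claim 4 of Proposition 2.1. □

*Remark 3.1* For two or more unknowns, "contractible" cannot be replaced by "acyclic" in the definition of type $M$, whichever nonacyclic polyhedron $M$ is chosen.

Indeed, $M$ is rationally a nonempty wedge of spheres in the stable category. So there are stable maps $S^m\xrightarrow{u}M\to S^m$ whose composite has degree $k\ne0$. The pushout of $u$ and $k:S^m\to S^m$ retracts onto $S^m$. It has two layers, namely $M$ and a shift of the acyclic polyhedron $S^1\cup_ke^2$. The proof of Lemma 3.1 allows a different polyhedron in each step. It yields an unsolvable Problem $(P^2)$ in which one map has acyclic values and the other has values of type $M$.

*Remark 3.2* We have not determined $\nu(M)$ for general nonrigid $M$, nor the least possible dimension of a polyhedron with $\nu(M)=n$.

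## 4 Some special cases

We return to the problems of [19], with the notation of that paper. Let $E$ and $K$ be nonempty convex subsets of locally convex Hausdorff spaces, and let $Y$ be a topological vector space. Let $\alpha,\beta$ be relations on $2^Y$. The data are maps with nonempty values
$$A:E\times K\to2^K,\qquad B:E\times K\to2^E,\qquad F,C,G,D:E\times K^3\to2^Y .$$
Put
$$T_\alpha(z,\xi)=\{x\in A(z,\xi):\alpha(F(z,\xi,x,\eta),C(z,\xi,x,\eta))\text{ for all }\eta\in A(z,\xi)\},$$
and define $S_\beta$ in the same way from $\beta,G,D$. Problem $(P_\alpha)$ asks for a point $(z_0,x_0)$ with $z_0\in B(z_0,x_0)$ and $x_0\in T_\alpha(z_0,x_0)$. The term *$\beta$-pair* refers to the semicontinuity condition of [19, Sect. 3].

**Theorem 4.1** *For a nonempty compact polyhedron $M$, the following assertion is true if and only if $\nu(M)\ge2$.*

*Problem $(P_\alpha)$ has a solution whenever $A$ is compact and continuous with closed values, $B$ is compact and usc, $(G,D)$ is a $\beta$-pair, $S_\beta\subset T_\alpha$, and all values of $B$ and $S_\beta$ are of type $M$.*

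*Proof* By [19, Lemma 3.1], $S_\beta$ is the intersection of $A$ with a map having closed graph. It is therefore compact and usc. If $\nu(M)\ge2$, the Problem $(P^2)$ defined by $B$ and $S_\beta$ has a solution, and this solves $(P_\alpha)$.

Conversely, let $\Phi_1,\Phi_2$ define an unsolvable Problem $(P^2)$ with values of type $M$. Put $E=K_1$, $K=K_2$ and $B=\Phi_1$. Let $A$ be constant, equal to a compact subset of $K$ containing the image of $\Phi_2$. Let $Y$ be the ambient space of $K$, let $\alpha=\beta$ be inclusion, and set
$$F=G=\{x\},\qquad C=D=\Phi_2(z,\xi).$$
Then $(G,D)$ is a $\beta$-pair by [19, Proposition 3.1], and $S_\beta=T_\alpha=\Phi_2$. So $(P_\alpha)$ has no solution. □

The symmetric problem in [19, Corollary 3.5] asks for a point $(z,x_1,x_2)$ with $z\in B'(z,x_1,x_2)$ and $x_i\in a_i(z,x_1,x_2)$, $i=1,2$. Here $a_i$ is the set of weakly efficient replies of player $i$ for a continuous vector cost $\varphi_i$, a compact continuous closed-valued constraint $A_i$, and a variable cone $C_i$ whose interior has open graph.

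**Theorem 4.2** *In [19, Corollary 3.5] with its condition (i), replace acyclicity of the values of $B'$, $a_1$ and $a_2$ by the requirement that they be of type $M_n$, and keep the other hypotheses. The resulting assertion is true if and only if $n\ge3$.*

*Proof* By [19, Proposition 3.1 and Lemma 3.1], the maps $a_i$ are compact and usc. So Theorem 3.1 gives a solution when $n\ge3$.

If $n\le2$, then $e(M_n)\le3$. Take the three maps $\Phi_1,\Phi_2,\Phi_3$ of Lemma 3.1 and put $B'=\Phi_1$. For $i=1,2$, let $A_i$ be the whole cube and $C_i=\mathbb R_+$. Let $\varphi_i$ be a nonnegative continuous function whose zero set is the graph of $\Phi_{i+1}$. This is possible because $\Phi_{i+1}$ does not depend on its own unknown. Then $a_i=\Phi_{i+1}$, and there is no solution. □

**Theorem 4.3** *Let $n\ge1$.*

1. *An $n$-person game with continuous real costs on nonempty compact convex subsets of locally convex Hausdorff spaces has a pure Nash equilibrium if all its best-reply sets are of type $M_n$.*
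2. *There is an $(n+1)$-person game with $C^\infty$ costs on finite-dimensional cubes which has no pure Nash equilibrium, although each best-reply set is a point or is homeomorphic to $M_n$.*

*Proof* Best-reply maps are usc, so claim 1 follows from Theorem 3.1.

For claim 2, apply Lemma 3.1 with $n+1\ge2$ unknowns. The set $\{x:x_i\in\Phi_i(x)\}$ is closed, so it is the zero set of a nonnegative $C^\infty$ function. Take this function as the cost of player $i$. Since $\Phi_i$ has nonempty values and does not depend on $x_i$, it is that player's best-reply map. □

*Remark 4.1* For values of type $M_1$, the fixed point theorem underlying [19] holds, but the existence theorem for $(P_\alpha)$ fails. For type $M_2$, the existence theorem for $(P_\alpha)$ holds, but its corollary on symmetric problems fails. For type $M_3$ all three hold, and the extension to four unknowns fails.
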